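\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorema}{Theorem}
\renewcommand{\thetheorema}{\Alph{theorema}}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\Rev}{\textnormal{\textsc{Rev}}}
\newcommand{\Mon}{\textnormal{\textsc{MonRev}}}
\newcommand{\Rob}{\textnormal{\textsc{RobRev}}}
\newcommand{\Ray}{\textnormal{\textsc{RayRev}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\us}{\underline{s}}
\newcommand{\uD}{\underline{D}}

\begin{document}

\title{Monotonic Mechanisms and the\\ Monotonic Envelope of Revenue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
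When $k$ goods are sold to one additive buyer, the optimal revenue can fall as
the buyer's values rise. Monotonic mechanisms, in which a buyer with higher
values never pays less, protect the seller against this. We ask whether they
are the best protection. The \emph{robust revenue} is the most that a
mechanism, possibly randomized, can guarantee against all stochastic increases
of a given valuation; it is the largest monotonic functional below the optimal
revenue. For two goods we show that it \emph{equals} the maximal revenue of
monotonic mechanisms. For three or more goods equality can fail. Over all
$k$-good valuations, with arbitrary correlation, the worst-case ratio of the
two revenues is $O(\sqrt{k})$ and $\Omega(\sqrt{k}/\log^2k)$.
\end{abstract}

\tableofcontents

\section{Introduction}

A seller offers $k$ goods to a buyer whose values for them are additive and
are given by a random vector $X$. Hart and Reny (2015) discovered that when
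$k\ge2$ the optimal revenue $\Rev(X)$ may \emph{decrease} if $X$ is replaced by
a valuation $Y$ that first-order stochastically dominates it (written
$Y\succeq X$). The seller can rule out such a decrease by using a
\emph{monotonic} mechanism, one whose payment is nondecreasing in the buyer's
values. Ben Moshe, Hart, and Nisan (2022), henceforth BHN, showed that this may
be very costly: the maximal revenue $\Mon(X)$ of monotonic mechanisms can be an
arbitrarily small fraction of $\Rev(X)$.

How much of this cost is unavoidable? Suppose that the seller has found a
\emph{lower bound} $X$ on the buyer's valuation, and wants to earn as much as
possible in the worst case over all $Y\succeq X$. He can secure the
\emph{robust revenue}
\[
\Rob(X):=\sup_{\mu}\inf_{Y\succeq X}R(\mu;Y)=\min_{Y\succeq X}\Rev(Y),
\]
where $R(\mu;Y)$ is the revenue of the mechanism $\mu$ from $Y$ (the equality
is a minimax theorem; see Proposition \ref{p:minimax}). Thus $\Rob$ is the
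monotonic envelope of $\Rev$, and $\Mon\le\Rob\le\Rev$. The second gap is
forced on the seller by the nonmonotonicity of revenue. The first gap, if there
is one, is the additional cost of insisting on monotonic \emph{payments}. Our
question is whether there is such a cost, and how large it can be.

\begin{example}\label{ex:intro}
\emph{Ironing a nonmonotonic mechanism.} Take the menu of Hart and Reny (2015),
with prices $1$ for the first good, $2$ for the second, and $4$ for both. The
valuation $(1,2.3)$ pays $2$, but the seller cannot count on this amount, since
$(2,2.7)$ pays $1$. What he can count on from \emph{all} valuations above $x$
is $4$ if $x\ge(2,3)$; otherwise $2$ if $x_2\ge3$; otherwise $1$ if $x_1\ge1$
or $x_2\ge2$; and otherwise $0$. Consider instead the menu of lotteries
\[
(1,0)\text{ or }(0,\tfrac23)\text{ at price }1,\qquad
(1,\tfrac13)\text{ or }(0,1)\text{ at price }2,\qquad
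(1,1)\text{ at price }4.
\]
The three successive upgrades are worth $\max\{x_1,\frac23x_2\}$,
$\frac13x_2$, and $\min\{x_1,\frac23x_2\}$ to the buyer. These are
nondecreasing in $x$, and so the new mechanism is monotonic. It collects at
every $x$ at least the amount listed above.
\end{example}

Our first result is that every two-good mechanism can be ironed in this way
(see Theorem \ref{th:two} in Section \ref{s:two}):

\begin{quote}
$\bullet$ \textbf{Result A.} \emph{For every two-good valuation $X$,}
\[
\Mon(X)=\Rob(X)=\min_{Y\succeq X}\Rev(Y).
\]
\end{quote}

For two goods, then, the monotonic revenue is determined by the unrestricted
optimal revenue. In particular, monotonic mechanisms lose revenue at $X$
\emph{if and only if} some stochastic increase of $X$ lowers the optimal
revenue. The formula does not extend further (Theorem \ref{th:three} in
Section \ref{s:three}):

\begin{quote}
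$\bullet$ \textbf{Result B.} \emph{For every $k\ge3$ there is a bounded
$k$-good valuation $X$ with $\Rob(X)>\Mon(X)$.}
\end{quote}

A seller who fears higher valuations may therefore do best with a mechanism in
which higher valuations sometimes pay less. To measure his gain we need to know
which payments can be guaranteed. Call a nondecreasing function
$\sigma:\R^k_+\to\R_+$ \emph{ray feasible} if
\[
\int_0^\infty\frac{\sigma(tx)}{t^2}\dd t\le x_1+\dots+x_k
\qquad\text{for every }x\in\R^k_+.
\]
This is the constraint that the seller would face if he were told the direction
of the buyer's valuation; it ignores all incentives between different rays.
Nevertheless, we have (Theorem \ref{th:ray} in Section \ref{s:ray}):

\begin{quote}
$\bullet$ \textbf{Result C.} \emph{For every nondecreasing ray-feasible
$\sigma$ there is a mechanism in which every valuation $x$ pays at least
$\sigma(x)/(1+2\ln k)$.}
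\end{quote}

\noindent(The logarithmic order is the best possible.) The mechanism of Result
C need not be monotonic. Our last two results determine, up to logarithmic
factors, the cost of monotonicity (Theorems \ref{th:upper} and \ref{th:lower}
in Section \ref{s:many}):

\begin{quote}
$\bullet$ \textbf{Result D.} \emph{For every $k$-good valuation $X$,}
\[
\Rob(X)\le O(\sqrt k)\cdot\Mon(X).
\]

$\bullet$ \textbf{Result E.} \emph{For every large enough $k$ there is a
$k$-good valuation $X$, with finite support and correlated goods, such that}
\[
\Rob(X)\ge\Omega\left(\frac{\sqrt k}{\log^2k}\right)\cdot\Mon(X)>0.
\]
\end{quote}

The closest earlier result is Theorem A of BHN, which bounds $\Mon(X)$ by $k$
times the separate or the bundled revenue. Its proof raises $X$ to the
valuation $(\max_iX_i,\dots,\max_iX_i)$, and so it implicitly gives
$\Rob\le k\cdot\Mon$. We know of no better bound, and of no earlier example
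where the two revenues differ. Correlation is necessary for Result E: for
independent goods $\Rev\le6\cdot\Mon$, because selling separately and bundling
are monotonic (Babaioff, Immorlica, Lucier, and Weinberg 2020). Approximate
monotonicity of revenue under independence is studied by Rubinstein and
Weinberg (2015) and Yao (2018). Maxmin selling of several goods, under other
kinds of partial knowledge, is studied by Carroll (2017) and Che and Zhong
(2021). Hart and Nisan (2026b) show that a two-good mechanism that is monotonic
on a restricted domain may have no monotonic extension; Result A differs in
that it allows us to change allocations and raise payments.

Section \ref{s:prelim} sets out the model and the tools. Section \ref{s:few}
treats two and three goods (Results A and B), Section \ref{s:ray} ray
feasibility (Result C), and Section \ref{s:many} many goods (Results D and E).
Open problems follow, and the minimax theorem is proved in the Appendix.

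\section{Preliminaries}\label{s:prelim}

\subsection{The Model}\label{s:model}

We use the model of BHN. The set of goods is $K=\{1,\dots,k\}$, and a
\emph{random valuation} is a random vector in $\R^k_+$. We write
$|x|:=\sum_i|x_i|$, $e:=(1,\dots,1)$, $\one_A$ for the indicator vector of
$A\subseteq K$, and $\vee,\wedge$ for the coordinatewise maximum and minimum.
``Homogeneous'' means positively homogeneous of degree one. The relation
$Y\succeq X$ means that $X$ and $Y$ can be coupled so that $Y\ge X$.

A \emph{mechanism} $\mu=(q,s)$ consists of Borel functions
$q:\R^k_+\to[0,1]^k$ (the allocation) and $s:\R^k_+\to\R_+$ (the payment) such
that the \emph{buyer payoff function} $b(x):=q(x)\cdot x-s(x)$ satisfies
$b(x)\ge0$ and $b(x)\ge q(y)\cdot x-s(y)$ for all $x,y$. It is
\emph{monotonic} if $s$ is nondecreasing. Its revenue is
$R(\mu;X):=\E[s(X)]$. The supremum of $R(\mu;X)$ over all mechanisms is
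$\Rev(X)$, and over the monotonic ones it is $\Mon(X)$.

We use the following known facts.

\begin{itemize}
\item[(F1)] The set $\mathcal B$ of buyer payoff functions consists of the
functions $b$ with $b(\zero)=0$ that are convex, nondecreasing, and
\emph{nonexpansive}, i.e., $b(y)-b(x)\le|y-x|$ for $y\ge x$ (such functions are
Lipschitz). Among the mechanisms with a given $b$ there is a
\emph{seller-favorable} one, whose payment is the highest at every $x$, namely,
\begin{equation}\label{eq:pay}
s(x)=\lim_{t\downarrow1}\frac{b(tx)/t-b(x)}{1-1/t}.
\end{equation}
If some mechanism with payoff function $b$ is monotonic, then so is the
seller-favorable one. (See Hart and Reny 2015, Appendix A.1, and BHN,
Propositions 2.1 and A.3.)

\item[(F2)] Every sequence of mechanisms $\mu_n$ has a subsequence along which
$b_n$ converges pointwise to some $b\in\mathcal B$. Whenever $b_n\to b$
pointwise, the seller-favorable payment $s$ of $b$ satisfies
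$s\ge\limsup_ns_n$, and it is nondecreasing if all the $s_n$ are. (See Hart and
Nisan 2026a, Propositions 4, 5, and 7.)
\end{itemize}

By (F1) we lose nothing by taking \emph{all mechanisms to be seller favorable},
and we do so. By convexity the limit in (\ref{eq:pay}) is an infimum over
$t>1$, and so $s$ is upper semicontinuous.

\subsection{The Robust Revenue}

For $f:\R^k_+\to\R_+$ let $\underline f(x):=\inf_{y\ge x}f(y)$; this is the
largest nondecreasing function below $f$. We call $\us$ the \emph{guaranteed
payment} of the mechanism $(q,s)$. As an infimum of translates of $s$ it is
upper semicontinuous, and hence Borel. Recall that
$\Rob(X):=\sup_\mu\inf_{Y\succeq X}R(\mu;Y)$.

\begin{proposition}\label{p:minimax}
For every $k$-good random valuation $X$,
\[
\Rob(X)=\sup_{\mu}\E[\us(X)]=\min_{Y\succeq X}\Rev(Y).
\]
\end{proposition}

The proof, which uses standard tools, is in the Appendix.

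\subsection{Payments along Rays}

Given a mechanism, put $\beta_t(x):=b(tx)/t$ for $t>0$; then
$\beta_t\in\mathcal B$. The derivative of the convex function $t\mapsto b(tx)$
is $q(tx)\cdot x$ almost everywhere, and therefore
\begin{equation}\label{eq:beta}
\int_{t_1}^{t_2}\frac{s(tx)}{t^2}\dd t=\beta_{t_2}(x)-\beta_{t_1}(x).
\end{equation}
Let $t_1\to0$ and $t_2\to\infty$. Since each $\beta_t$ is nondecreasing and
nonexpansive, we get
\begin{align}
\int_0^\infty\frac{s(tx)}{t^2}\dd t&\le|x|,\label{eq:budget}\\
\int_0^\infty\frac{s(ty)-s(tx)}{t^2}\dd t&\le|y-x|\qquad\text{for }y\ge x.
\label{eq:lip}
\end{align}

\subsection{Tiered Mechanisms}

Let $\mathcal N$ be the set of homogeneous functions in $\mathcal B$. For
instance, the value $\sup_{g\in Q}g\cdot x$ of a free choice from a nonempty
set $Q\subseteq[0,1]^k$ belongs to $\mathcal N$. Given
$N_0,\dots,N_J\in\mathcal N$ and prices $0=p_0<p_1<\dots<p_J$, the function
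\[
b(x):=\max_{0\le j\le J}\,(N_j(x)-p_j)
\]
is in $\mathcal B$. We call its mechanism \emph{tiered}, and we call
$N_j-N_{j-1}$ the $j$-th \emph{upgrade}.

\begin{lemma}\label{l:tier}
In a tiered mechanism:
\begin{description}
\item[(i)] If all upgrades are nondecreasing functions then the mechanism is
monotonic.
\item[(ii)] If $N_l(x)-N_{l-1}(x)\ge p_l-p_{l-1}$ for $l=1,\dots,j$ then
$s(x)\ge p_j$.
\end{description}
\end{lemma}

\begin{proof}
By (\ref{eq:pay}), $s(x)=p_{j(x)}$, where $j(x)$ is the largest maximizer at
$x$. Hence $s(x)\ge p_j$ whenever tier $j$ is at least as good at $x$ as every
lower tier. This gives (ii). For (i), tier $j(x)$ is at least as good as every
lower tier at $x$; when the upgrades are nondecreasing this remains so at every
$y\ge x$ (as in Topkis 1978).
\end{proof}

\section{Robust Revenue for Few Goods}\label{s:few}

\subsection{Two Goods}\label{s:two}

In this section we show that for two goods every guaranteed payment can be
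collected by a monotonic mechanism.

\begin{theorema}\label{th:two}
For every two-good mechanism $(q,s)$ there is a monotonic mechanism
$(\hat q,\hat s)$ with $\hat s\ge\us$. Therefore, for every two-good random
valuation $X$,
\[
\Mon(X)=\Rob(X)=\min_{Y\succeq X}\Rev(Y).
\]
\end{theorema}

We will approximate the mechanism by a tiered one, and then make each upgrade
nondecreasing by improving the tier below it. The next lemma, which is the only
place where $k=2$ is used, says that the improved tier is legitimate.

\begin{lemma}\label{l:iron}
Let $k=2$, let $M\le N$ be in $\mathcal N$, and put $D:=N-M$. Then
$M':=N-\uD$ belongs to $\mathcal N$, and $M'\ge M$.
\end{lemma}

\begin{proof}
The function $M'$ is homogeneous, and $M'\ge M$ because $\uD\le D$.

First, $N$ is submodular. Indeed, if $y_1>z_1$ and $y_2<z_2$ then
$y\wedge z=\alpha y+\alpha'z$ and $y\vee z=(1-\alpha)y+(1-\alpha')z$, where
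\[
\alpha=\frac{z_1(z_2-y_2)}{y_1z_2-y_2z_1}\quad\text{and}\quad
\alpha'=\frac{y_2(y_1-z_1)}{y_1z_2-y_2z_1}
\]
lie in $[0,1]$. Since $N$ is convex and homogeneous,
$N(y\vee z)+N(y\wedge z)\le N(y)+N(z)$.

Next, let $x\le z$. For every $y\ge x$ we have
\begin{align*}
\uD(z)\le D(y\vee z)&\le D(y)+N(y\vee z)-N(y)\\
&\le D(y)+N(z)-N(y\wedge z)\le D(y)+N(z)-N(x),
\end{align*}
where we have used that $M$ is nondecreasing, that $N$ is submodular, and that
$y\wedge z\ge x$. Thus $0\le\uD(z)-\uD(x)\le N(z)-N(x)$, and so $M'$ is
nondecreasing and nonexpansive; in particular, it is continuous.

For convexity, we claim that for every $x$ in the open orthant there is a
convex function that equals $M'$ at $x$ and is at most $M'$ near $x$. If
$\uD(x)=D(x)$ then $M$ is such a function. Otherwise take $y^n\ge x$ with
$D(y^n)\to\uD(x)<D(x)$. Since $D$ is nonnegative and homogeneous, we may scale
$y^n$ down until it agrees with $x$ in some coordinate; passing to a
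subsequence, say $y^n_2=x_2$ for all $n$. By the continuity of $D$ there is
$\varepsilon>0$ with $y^n_1\ge x_1+\varepsilon$ for all large $n$. For all $z$
in a neighborhood of $x$ we then have $(z_2/x_2)y^n\ge z$ for all these $n$,
and so $\uD(z)\le(z_2/x_2)\uD(x)$. The convex function
$z\mapsto N(z)-(z_2/x_2)\uD(x)$ proves the claim.

If $M'$ exceeded its chord on some segment in the open orthant, let $x$ be the
first point of the segment at which the excess is maximal. Then
$M'(x)>\frac12(M'(x-v)+M'(x+v))$ for all small $v\neq\zero$ along the segment,
which contradicts the claim. Hence $M'$ is convex on the open orthant, and by
continuity on $\R^2_+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
Let $p(g):=\sup_x(g\cdot x-b(x))$, for $g\in[0,1]^2$, be the canonical pricing
function of the mechanism. It is convex, $p(\zero)=0$, and $p(q(y))=s(y)$ for
all $y$. Fix $\delta>0$ and $J\ge1$, and put
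\[
N_j(x):=\sup\{g\cdot x:p(g)\le j\delta\}\qquad(j=0,\dots,J).
\]
Then $N_0\le\dots\le N_J$ belong to $\mathcal N$. We claim that for $j\ge1$,
\begin{equation}\label{eq:up}
s(y)\ge j\delta\quad\text{implies}\quad N_j(y)-N_{j-1}(y)\ge\delta.
\end{equation}
Indeed, put $\alpha:=\delta/(s(y)-(j-1)\delta)\in(0,1]$, and take any $g$ with
$p(g)\le(j-1)\delta$. The allocation $g':=(1-\alpha)g+\alpha q(y)$ satisfies
$p(g')\le j\delta$ by convexity. Since $g\cdot y\le b(y)+(j-1)\delta$, it also
satisfies
\[
(g'-g)\cdot y=\alpha(q(y)-g)\cdot y\ge\alpha(s(y)-(j-1)\delta)=\delta.
\]
This proves (\ref{eq:up}).

Now work from the top tier down. Put $\hat N_J:=N_J$. Given
$\hat N_j\in\mathcal N$ with $\hat N_j\ge N_j$, let $D_j:=\hat N_j-N_{j-1}$ and
$\hat N_{j-1}:=\hat N_j-\uD_j$. By Lemma \ref{l:iron},
$\hat N_{j-1}\in\mathcal N$ and $\hat N_{j-1}\ge N_{j-1}$, and so the recursion
can continue.

The tiered mechanism with tiers $\hat N_j$ and prices $j\delta$ has the
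nondecreasing upgrades $\uD_j$, and so it is monotonic. If $\us(x)\ge j\delta$
with $j\le J$, then (\ref{eq:up}) gives
$D_l(y)\ge N_l(y)-N_{l-1}(y)\ge\delta$ for all $y\ge x$ and $1\le l\le j$.
Thus $\uD_l(x)\ge\delta$ for these $l$, and $x$ pays at least $j\delta$ by
Lemma \ref{l:tier} (ii). The payment is therefore at least
$\min\{\us-\delta,J\delta\}$ everywhere.

Taking $\delta=1/n$ and $J=n^2$ and applying (F2) yields a monotonic mechanism
with $\hat s\ge\us$. Proposition \ref{p:minimax} then gives $\Mon\ge\Rob$. The
opposite inequality holds because $\us=s$ for monotonic mechanisms.
\end{proof}

\subsection{Three Goods}\label{s:three}

\begin{theorema}\label{th:three}
For every $k\ge3$ there is a bounded $k$-good random valuation $X$ with
\[
\Rob(X)\ge1.04\cdot\Mon(X)>0.
\]
\end{theorema}

\begin{proof}
It suffices to take $k=3$ and then add worthless goods: a three-good mechanism
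can ignore the added goods, and a monotonic mechanism restricts to a monotonic
three-good mechanism. Consider the points
\[
u=(2,2,0),\quad u'=(2,0,2),\quad x=(2,1,1),\quad y=(3,1,1),\quad w=(2,2,1).
\]
Put $t_j:=60^{2j}$ for $j=0,\dots,3$. For Borel $f\ge0$ let
$D_j^f(z):=\int_{t_{j-1}}^{t_j}f(tz)t^{-2}\dd t$ and
\[
\Phi(f):=D^f_1(w)+D^f_2(w)+D^f_1(y)+D^f_3(y)
+\frac12\sum_{z\in\{u,u'\}}\left(D^f_2(z)+D^f_3(z)\right).
\]
This is the integral of $f$ with respect to a finite measure with bounded
support. Let $X$ be distributed as the normalization of this measure. It
suffices to prove the following two claims.

\medskip\noindent\textbf{(i)} \emph{Every monotonic mechanism has
$\Phi(s)\le10$.}

We have $w=x+(0,1,0)$, $x=(u+u')/2$, and $x\le y$. By (\ref{eq:beta}),
nonexpansiveness, convexity, and monotonicity,
\begin{align*}
D^s_1(w)+D^s_2(w)\le\beta_{t_2}(w)&\le1+\beta_{t_2}(x)
=1+\beta_{t_1}(x)+D^s_2(x)\\
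&\le1+\tfrac12\beta_{t_1}(u)+\tfrac12\beta_{t_1}(u')+D^s_2(y).
\end{align*}
Hence $\Phi(s)\le1+\beta_{t_3}(y)+\frac12\beta_{t_3}(u)
+\frac12\beta_{t_3}(u')\le1+5+2+2=10$.

\medskip\noindent\textbf{(ii)} \emph{Some mechanism has $\Phi(\us)\ge10.4$.}

Take the tiered mechanism with prices $p_j:=60^{2j-1}$ for $j=1,2,3$, and with
tiers $N_0:=0$,
\begin{align*}
N_1(z)&:=\max\{z_1,\;z_2+z_3\},\\
N_2(z)&:=\max\{z_1+\tfrac12z_2,\;z_1+\tfrac12z_3,\;\tfrac12z_1+z_2+z_3\},\\
N_3(z)&:=z_1+z_2+z_3.
\end{align*}
The upgrades $h_1:=N_1$ and $h_3:=N_3-N_2$ are nondecreasing. The second
upgrade is at least the nondecreasing function
$h_2(z):=\frac12\min\{z_1,\max\{z_2,z_3\}\}$. By Lemma \ref{l:tier} (ii), if
$h_l(z)\ge p_l$ for all $l\le j$ then $\us(z)\ge p_j$. The relevant values are
\[
\begin{array}{c|ccc}
 &h_1&h_2&h_3\\\hline
u,u'&2&1&1\\
y&3&1/2&3/2\\
w&3&1&1
\end{array}
\]
They all lie in $[1/2,3]$. So, for each of these points $z$, the threshold
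$p_j/h_j(z)$ lies in $[t_{j-1},t_j]$, and for $t$ above it we have
$h_l(tz)\ge p_l$ for all $l\le j$. Therefore
$D_j^{\us}(z)\ge h_j(z)-p_j/t_j=h_j(z)-1/60$, which gives
\[
\Phi(\us)\ge(3+1+3+\tfrac32+2)-\tfrac6{60}=10.4.\qedhere
\]
\end{proof}

\section{Robust Revenue Ray by Ray}\label{s:ray}

A Borel function $\sigma:\R^k_+\to\R_+$ is \emph{ray feasible} if it is
nondecreasing and
\[
\int_0^\infty\sigma(tx)t^{-2}\dd t\le|x|\qquad\text{for all }x.
\]
Let $\Ray(X)$ be the supremum of $\E[\sigma(X)]$ over all ray-feasible
$\sigma$. Guaranteed payments are ray feasible by (\ref{eq:budget}). In this
section we prove an approximate converse.\footnote{Relaxing a multiple-good
problem to separate problems along rays goes back at least to Armstrong (1996).
The mechanism below uses the logarithmic scoring rule (Good 1952), and was
suggested by Doob's $L\log L$ maximal inequality. For the general connection
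between scoring rules and mechanisms see Frongillo and Kash (2012).}

\begin{theorema}\label{th:ray}
For every ray-feasible $\sigma$ on $\R^k_+$ there is a mechanism with
$\us\ge\sigma/(1+2\ln k)$. Therefore, for every $k$-good random valuation $X$,
\[
\Rob(X)\le\Ray(X)\le(1+2\ln k)\cdot\Rob(X).
\]
\end{theorema}

We first slice $\sigma$ into homogeneous layers. For $p>0$ let $g_p(x)$ be the
Lebesgue measure of $\{\lambda>0:\sigma(x/\lambda)>p\}$. This is a Borel
function of $(p,x)$, nonincreasing in $p$, and homogeneous and nondecreasing in
$x$. By Fubini's theorem and the substitution $t=1/\lambda$,
\begin{equation}\label{eq:G}
G(x):=\int_0^\infty g_p(x)\dd p=\int_0^\infty\frac{\sigma(tx)}{t^2}\dd t\le|x|.
\end{equation}
In particular, $g_p(x)\le|x|/p$ is finite. Since $\sigma$ is nondecreasing,
\begin{equation}\label{eq:layer}
g_p(x)\ge1\qquad\text{for all }p<\sigma(x).
\end{equation}

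\begin{proof}[Proof of Theorem \ref{th:ray}]
The buyer announces a vector $y\in[1/k,1]^k$ and an amount $P\ge0$. He is
rewarded, in goods, for making $y$ an upper bound on his direction $x/|x|$.
Before normalization, the option $(y,P)$ costs $P$ and gives the quantity
\[
a_i(y,P):=\ln(ky_i)+c(y,P)
\]
of good $i$, where $c(y,P):=1-|y|+\int_0^Pg_p(y)\dd p$. Note that $c\le1$ by
(\ref{eq:G}). Let
\[
B(x):=\sup_{y,P}\,(a(y,P)\cdot x-P).
\]
The option $(e/k,0)$ has $a=\zero$, and so $B\ge0$ and $B(\zero)=0$. Options
with $c<-\ln k$ have $a\le\zero$, and deleting them does not change $B$. All
other options have $a\in[-\ln k,1+\ln k]^k$. Thus
\[
b(x):=\frac{B(x)+|x|\ln k}{1+2\ln k}
\]
belongs to $\mathcal B$.

Fix $x\neq\zero$. Since $g_p$ is nonincreasing in $p$, maximizing over $P$
gives, for $t>0$,
\[
\frac{B(tx)}t=\sup_{y}\left\{\sum_ix_i\ln(ky_i)+|x|(1-|y|)
+\int_0^\infty\left[|x|g_p(y)-\frac1t\right]_+\dd p\right\}.
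\]
The function $y_i\mapsto x_i\ln y_i-|x|y_i$ is nondecreasing up to $x_i/|x|$,
and the integral is nondecreasing in $y$. We may therefore replace $y$ by
$y\vee(x/|x|)$, i.e., restrict the supremum to $y\ge x/|x|$. For every such $y$
and every $p<\sigma(x)$ we have $|x|g_p(y)\ge g_p(x)\ge1$. Hence, for $t>1$,
\[
B(tx)/t-B(x)\ge(1-1/t)\,\sigma(x).
\]
By (\ref{eq:pay}), $s(x)\ge\sigma(x)/(1+2\ln k)$. This holds at $\zero$ too,
since ray feasibility forces $\sigma(\zero)=0$. As $\sigma$ is nondecreasing,
the same bound holds for $\us$.
\end{proof}

\noindent\textbf{Remark.} The order $\ln k$ cannot be improved. Let $k=2^L$ and
$A_0:=K$, and let $A_j$ be a uniformly random half of $A_{j-1}$; its size is
$m_j:=2^{L-j}$. Then $Z_j:=\one_{A_j}/m_j$ is a martingale. Let $X$ equal
$2^jZ_j$ with probability $2^{-j}$ for $j=1,\dots,L$, and $\zero$ otherwise. In
any mechanism the payment is nondecreasing along rays (as for a single good),
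and so (\ref{eq:beta}) gives
\[
R(\mu;X)\le2\sum_{j=1}^L\E\left[\beta_{2^{j+1}}(Z_j)-\beta_{2^j}(Z_j)\right]
\le2;
\]
the last step uses
$\E[\beta_{2^{j+1}}(Z_j)]\le\E[\beta_{2^{j+1}}(Z_{j+1})]$, which is Jensen's
inequality. On the other hand, let $x_{(m)}$ be the $m$-th largest coordinate
of $x$, and put $\sigma(x):=\frac12\sum_j2^j\one\{m_jx_{(m_j)}\ge2^j\}$. This
function is ray feasible, because $\frac12\sum_jm_jx_{(m_j)}\le|x|$, and
$\E[\sigma(X)]\ge L/2$.

\section{Robust Revenue for Many Goods}\label{s:many}

In this section we bound the ratio of $\Rob$ to $\Mon$ from above (Theorem
\ref{th:upper}) and from below (Theorem \ref{th:lower}).

\subsection{The Upper Bound}

\begin{theorema}\label{th:upper}
There is an absolute constant $C$ such that for every ray-feasible $\sigma$ on
$\R^k_+$ there is a monotonic mechanism with $s\ge\sigma/(C\sqrt k)$.
Therefore, for every $k$-good random valuation $X$,
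\[
\Rob(X)\le\Ray(X)\le C\sqrt k\cdot\Mon(X).
\]
\end{theorema}

We would like to offer the tier $\int_0^Pg_p\dd p$ at price $P$. Its upgrades
are nondecreasing, but it need not be convex. We will enlarge and smooth the
layers so that their total curvature is small, and then add one convex function
to all the tiers, which does not affect the upgrades.

\begin{proof}
Let $g_p$ and $G$ be as in Section \ref{s:ray}. Put $\eta:=1/\sqrt k$ and
$\Delta:=\{\theta\in\R^k_+:|\theta|=1\}$, and write $\circ$ for the
coordinatewise product.

\medskip\noindent\textbf{(i)} \emph{A point above which $G$ grows slowly.}

We use a penalized maximization, in the spirit of Ekeland (1974). The function
$G(y)-2|y|$ is at most $-|y|$, and at $y=2\eta e$ it is at least $-4\sqrt k$.
Choose $y^*\ge2\eta e$ at which it is within $1$ of its supremum over
$\{y\ge2\eta e\}$. Then $|y^*|\le4\sqrt k+1$, and
$G(y^*+z)-G(y^*)\le2|z|+1$ for all $z\ge\zero$.

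Put $h_p(z):=g_p(y^*\vee z)-g_p(y^*)\ge0$. For $\theta\in\Delta$ and
$\xi\in[1,2]^k$ we have $y^*\vee(\xi\circ(\theta+\eta e))\le y^*+2\theta$, and
so
\begin{equation}\label{eq:five}
\int_0^\infty h_p(\xi\circ(\theta+\eta e))\dd p\le5.
\end{equation}

\medskip\noindent\textbf{(ii)} \emph{Smoothing.}

Let $\xi_1,\dots,\xi_k$ be independent, with density
$\rho(u):=140(u-1)^3(2-u)^3$ on $[1,2]$. Extended by zero, $\rho$ is twice
continuously differentiable on $\R$. Define
\[
F_p(x):=\E\left[g_p\Big((|x|y^*)\vee\big(\xi\circ(x+\eta|x|e)\big)\Big)\right].
\]
Then $F_p\ge g_p$, and $F_p(x)$ is nonincreasing in $p$, and homogeneous and
nondecreasing in $x$. For $\theta\in\Delta$ we have
$F_p(\theta)=g_p(y^*)+\E[h_p(\xi\circ(\theta+\eta e))]$, and so (\ref{eq:G})
and (\ref{eq:five}) give
\begin{equation}\label{eq:size}
\int_0^\infty F_p(x)\dd p\le(4\sqrt k+6)|x|\le10\sqrt k\,|x|.
\end{equation}

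We claim that each $F_p$ is twice continuously differentiable along segments in
$\Delta$, and that its second derivative $F_p''(\theta;v)$ at $\theta$ in the
direction $v$ of such a segment satisfies
\begin{equation}\label{eq:curv}
\int_0^\infty|F_p''(\theta;v)|\dd p
\le5\kappa\sum_i\frac{v_i^2}{(\theta_i+\eta)^2},
\end{equation}
where $\kappa$ is an absolute constant. Put $w_i:=v_i/(\theta_i+\eta)$, and let
$\rho_a(u):=\rho(u/a)/a$ be the density of $a\xi_i$. Then
\[
F_p(\theta+tv)=g_p(y^*)+\int h_p(\xi\circ(\theta+\eta e))\,\pi_t(\xi)\dd\xi,
\quad\text{where }\pi_t(\xi):=\prod_i\rho_{1+tw_i}(\xi_i).
\]
Since $h_p$ is locally bounded, we may differentiate twice under the integral
sign. Let $\dot\rho$ and $\ddot\rho$ be the first two derivatives of $\rho_a$
with respect to $a$ at $a=1$, and put $S_i:=\dot\rho(\xi_i)/\rho(\xi_i)$. The
$S_i$ are independent, with mean $\int\dot\rho=0$ and variance
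$I:=\int_1^2\dot\rho^2/\rho$. The variance is finite because
$\dot\rho(u)=-\rho(u)-u\rho'(u)$ vanishes to the second order at $1$ and $2$.
The second derivative $\ddot\pi$ of $\pi_t$ at $t=0$ vanishes outside
$(1,2)^k$, and inside it equals
\[
\ddot\pi=\pi_0\cdot\left(\sum_iw_i^2\frac{\ddot\rho(\xi_i)}{\rho(\xi_i)}
+\Big(\sum_iw_iS_i\Big)^2-\sum_iw_i^2S_i^2\right).
\]
Hence $\int|\ddot\pi|\le\kappa\sum_iw_i^2$ with $\kappa:=\int|\ddot\rho|+2I$.
Together with (\ref{eq:five}) this proves (\ref{eq:curv}).

\medskip\noindent\textbf{(iii)} \emph{Restoring convexity.}

Let $H$ be the homogeneous function that is given on $\Delta$ by
\[
H(\theta):=2\sqrt k-\sum_i\ln(1+\theta_i/\eta).
\]
Its second derivative along $\Delta$ is $\sum_iv_i^2/(\theta_i+\eta)^2$. It is
nondecreasing: with $\theta=x/|x|$,
\[
\frac{\partial H}{\partial x_i}(x)=2\sqrt k-\sum_l\ln\left(1+\frac{\theta_l}\eta\right)
-\frac1{\theta_i+\eta}+\sum_l\frac{\theta_l}{\theta_l+\eta}\ge0,
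\]
because each of the two subtracted terms is at most $\sqrt k$. For $P\ge0$ put
\[
N_P:=5\kappa H+\int_0^PF_p\dd p.
\]
This function is continuous on $\Delta$ by dominated convergence, since
$F_p(\theta)\le g_p(y^*+2e)$. It is midpoint convex on $\Delta$ by
(\ref{eq:curv}), Fubini's theorem, and the identity
\[
f(\theta+v)+f(\theta-v)-2f(\theta)=\int_{-1}^1(1-|t|)f''(\theta+tv;v)\dd t.
\]
So $N_P$ is convex on $\Delta$ and, being homogeneous, on $\R^k_+$. It is
nondecreasing, and by (\ref{eq:size}) it satisfies $N_P(x)\le C\sqrt k\,|x|$
with $C:=10\kappa+10$. For $y\ge x$, subadditivity gives
$N_P(y)-N_P(x)\le N_P(y-x)\le C\sqrt k\,|y-x|$. Thus
$N_P/(C\sqrt k)\in\mathcal N$.

\medskip\noindent\textbf{(iv)} \emph{The mechanism.}

By (iii), the function
\[
b(x):=\frac{\sup_{P\ge0}(N_P(x)-P)}{C\sqrt k}
=\frac1{C\sqrt k}\left(5\kappa H(x)+\int_0^\infty[F_p(x)-1]_+\dd p\right)
\]
belongs to $\mathcal B$. By (\ref{eq:pay}) and dominated convergence, its
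payment is
\[
s(x)=\frac1{C\sqrt k}\int_0^\infty\one\{F_p(x)\ge1\}\dd p.
\]
This is nondecreasing in $x$, and it is at least $\sigma(x)/(C\sqrt k)$ by
$F_p\ge g_p$ and (\ref{eq:layer}).
\end{proof}

\subsection{The Lower Bound}

\begin{theorema}\label{th:lower}
There is an absolute constant $c>0$ such that for every large enough $k$ there
is a $k$-good random valuation $X$ with finite support, $\Mon(X)>0$, and
\[
\Ray(X)\ge\frac{c\sqrt k}{\ln k}\cdot\Mon(X),\qquad
\Rob(X)\ge\frac{c\sqrt k}{\ln^2k}\cdot\Mon(X).
\]
\end{theorema}

The gap comes from (\ref{eq:lip}). In a monotonic mechanism the integrand there
is nonnegative. Adding a few goods to a valuation can then raise the payments
only a little in total, over all scales $t$. A guaranteed payment, by Theorem
\ref{th:ray}, is essentially constrained only by (\ref{eq:budget}).

The construction adapts the integrality-gap example of Zosin and Khuller (2002)
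for directed Steiner trees; see also Li and Laekhanukit (2022). That example
has exponentially many vertices, and our main task is to encode them as sets of
few goods.\footnote{The use of geometrically increasing scales follows Briest,
Chawla, Kleinberg, and Weinberg (2015) and Hart and Nisan (2019). The averaging
in part (ii) of the proof of Theorem \ref{th:lower} resembles the method of
Immorlica, Mahdian, and Mirrokni (2008) for cross-monotonic cost sharing.}

Let $L$ be the largest integer with $160L2^L\le k$, and put
\[
n:=2^L,\qquad d:=2L,\qquad\Lambda:=20L,\qquad a:=\lceil\sqrt{nd}\,\rceil.
\]
Thus $8\Lambda n\le k\le32\Lambda n$. We take $k$ large enough that $L\ge2$,
$d<a$, $a\Lambda\le n$, and $a^5\le n^3$. A \emph{word} is a sequence
$v=(v_1,\dots,v_a)$ of \emph{letters} from $\{1,\dots,n\}$. Let $S(v)$ be the
set of letters that appear in $v$, and let $v^{i\to j}$ be the word obtained
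from $v$ by putting the letter $j$ in position $i$.

\begin{proposition}\label{p:sets}
There are nonempty sets $A_0(v)\subseteq A(v)\subseteq K$, one pair for each
word $v$, such that:
\begin{description}
\item[(i)] $|A(v)\setminus A_0(v)|\le d\Lambda$ for every $v$;
\item[(ii)] $\left|\bigcup_{j=1}^nA_0(v^{i\to j})\right|\le2a\Lambda$ for every
$v$ and $i$;
\item[(iii)] $\left|\bigcup_{v\in T}A(v)\right|\ge
(\Lambda/4)\left|\bigcup_{v\in T}S(v)\right|$ for every set $T$ of words.
\end{description}
\end{proposition}

\begin{proof}
We assign abstract features to the words, and then map the features to goods at
random.

\emph{Signatures.} For $r=1,\dots,a\Lambda$, each position $i$, and each letter
$j$, let $\chi_{r,i}(j)$ be an independent fair bit. Put
$f_r(v):=(\chi_{r,i}(v_i))_{i=1}^a\in\{0,1\}^a$. There are at most
$(an^2)^d\le n^{3d}$ ways to choose $d$ positions and two distinct letters at
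each of them. For one such choice and one $r$, the bits of the two letters
agree at all $d$ positions with probability $2^{-d}=n^{-2}$. The probability
that this happens for $4d$ or more values of $r$ is at most
$(a\Lambda n^{-2})^{4d}\le n^{-4d}$. We can therefore fix the bits so that
\begin{equation}\label{eq:sig}
|\{r:f_r(v)=f_r(v')\}|\le4d
\quad\text{whenever $v,v'$ differ in at least $d$ positions.}
\end{equation}
Give each word $v$ the $a\Lambda$ \emph{signature features} $(r,f_r(v))$, and
also $d\Lambda$ \emph{private features} that belong to no other word.

\emph{Sequences of words.} In a sequence of distinct words, call a word
\emph{far} if it differs from each earlier word in at least $d$ positions, and
\emph{near} otherwise. The \emph{weight} of the sequence is
\[
m:=a\cdot\#\{\text{far words}\}+d\cdot\#\{\text{near words}\}.
\]
A far word brings at most $a$ new letters and a near word at most $d$, and so
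the sequence uses at most $m$ letters.

Let $1\le m\le2n$. A sequence of weight $m$ has at most $2n/a$ far words. By
(\ref{eq:sig}), each of them shares at most $8nd/a\le8a\le a\Lambda/2$
signature features with the earlier far words. Counting also the private
features of the near words, the sequence has at least $\Lambda m/2$ distinct
features.

The number of sequences of weight $m$ is at most $n^{4m}$. Indeed, there are at
most $2^m$ patterns of far and near words. A far word can be chosen in at most
$n^a$ ways. A near word is determined by an earlier word, of which there are at
most $m/d\le n$, and by $d$ positions with their letters; this gives at most
$n(an)^d\le n^{3d}$ ways.

\emph{Goods.} Map the features to $K$ independently and uniformly. Let $A(v)$
be the image of all the features of $v$, and $A_0(v)$ the image of its
signature features. Then (i) holds. So does (ii), since for each $r$ the
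signature $f_r(v^{i\to j})$ takes at most two values as $j$ varies.

Take a sequence of weight $m\le2n$, and reveal one at a time the images of
$\Lambda m/2$ of its features. If these cover fewer than $\Lambda m/4$ goods
then at least $\Lambda m/4$ of them repeat an earlier image. The probability of
this is at most
\[
2^{\Lambda m/2}\left(\frac{\Lambda m}{2k}\right)^{\Lambda m/4}
=\left(\frac{2\Lambda m}{k}\right)^{\Lambda m/4}\le2^{-\Lambda m/4}=n^{-5m}.
\]
Since $\sum_{m\ge1}n^{4m}n^{-5m}<1$, we can fix the map so that the sets $A(v)$
of every sequence of weight $m\le2n$ cover at least $\Lambda m/4$ goods.

Finally, let $T$ be a nonempty set of words that uses $n'\le n$ letters. In any
order its weight is at least $n'$. The shortest initial segment of weight at
least $n'$ has weight at most $n+a\le2n$, and so it covers at least
$\Lambda n'/4$ goods. This is (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
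Let $v$ be a uniformly random word and $i$ an independent uniformly random
position. Independently of these, let
\[
X:=2^j\,\one_{A(v^{i\to j})}\quad\text{with probability }2^{-j}
\qquad(j=1,\dots,n),
\]
and let $X:=\zero$ with the remaining probability. Selling the bundle shows
that $\Mon(X)>0$. We prove two estimates.

\medskip\noindent\textbf{(i)} $\Ray(X)\ge n\Lambda/4$.

Let $\gamma_j(x)$ be the largest $\lambda$ such that
$x\ge\lambda\one_{A(w)}$ for some word $w$ that contains the letter $j$. The
function $\gamma_j$ is continuous, homogeneous, and nondecreasing. Put
\[
\sigma(x):=\frac\Lambda4\sum_{j=1}^n2^j\,\one\{\gamma_j(x)\ge2^j\}.
\]
Fix $x$, and let $K_\lambda$ be the set of goods whose value in $x$ is at least
$\lambda$. Proposition \ref{p:sets} (iii), applied to
$T=\{w:A(w)\subseteq K_\lambda\}$, gives
$(\Lambda/4)|\{j:\gamma_j(x)\ge\lambda\}|\le|K_\lambda|$. Hence
\[
\int_0^\infty\frac{\sigma(tx)}{t^2}\dd t=\frac\Lambda4\sum_j\gamma_j(x)
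\le\int_0^\infty|K_\lambda|\dd\lambda=|x|,
\]
and $\sigma$ is ray feasible. The word $v^{i\to j}$ contains $j$, and so each
$j$ contributes at least $\Lambda/4$ to $\E[\sigma(X)]$.

\medskip\noindent\textbf{(ii)} $\Mon(X)\le12a\Lambda$.

Let $\mu=(q,s)$ be monotonic. For $A\subseteq K$ put
\[
D_j(A):=\int_{2^j}^{2^{j+1}}\frac{s(t\one_A)}{t^2}\dd t
\ \ge\ \frac{s(2^j\one_A)}{2^{j+1}},
\]
and for a word $w$ put $\delta_j(w):=D_j(A(w))-D_j(A_0(w))\ge0$. Then
\begin{equation}\label{eq:split}
\frac12R(\mu;X)\le\E\left[\sum_jD_j(A_0(v^{i\to j}))\right]
+\E\left[\sum_j\delta_j(v^{i\to j})\right].
\end{equation}
In the first sum, monotonicity allows us to replace each set $A_0(v^{i\to j})$
by the union of these sets over $j$. By (\ref{eq:budget}) and Proposition
\ref{p:sets} (ii), this sum is at most $2a\Lambda$.

For the second sum, monotonicity, (\ref{eq:lip}), and Proposition \ref{p:sets}
(i) give $\sum_j\delta_j(w)\le d\Lambda$ for every word $w$. If $j$ is a
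uniformly random letter then $(v^{i\to j},j)$ has the same distribution as
$(v,v_i)$. Let $\nu(v)$ be the largest number of times that a letter appears in
$v$; then
\[
\E\left[\sum_j\delta_j(v^{i\to j})\right]=n\,\E[\delta_{v_i}(v)]
=\frac na\,\E\left[\sum_{l=1}^a\delta_{v_l}(v)\right]
\le\frac{nd\Lambda}a\,\E[\nu(v)].
\]
Now $\mathbb P[\nu\ge4]\le a^4/n^3$ and $\nu\le a$, and so
$\E[\nu]\le3+a^5/n^3\le4$. Since $nd\le a^2$, the second term in
(\ref{eq:split}) is at most $4a\Lambda$. This proves (ii).

\medskip
Together, (i) and (ii) give $\Ray(X)/\Mon(X)\ge n/(48a)$. This is of order
$\sqrt{n/L}$, and hence of order $\sqrt k/\ln k$. Theorem \ref{th:ray} yields
the bound for $\Rob(X)$.
\end{proof}

\section{Open Problems}

Three questions are left open by these results.

\begin{enumerate}
\item The exact order of the worst-case ratio of $\Rob$ to $\Mon$. Theorems
\ref{th:upper} and \ref{th:lower} leave a factor of $\log^2k$; for the ratio of
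$\Ray$ to $\Mon$ they leave a factor of $\log k$.

\item The worst-case ratio for three goods. It is at least $1.04$ by Theorem
\ref{th:three}, and at most $3$ by the argument of BHN.

\item Whether $\Rob=\Mon$ when the goods are independent. The ratio is then at
most $6$, and the valuations that we use to separate the two revenues are
correlated.
\end{enumerate}

\appendix

\section{Appendix: The Minimax Theorem}

\begin{proof}[Proof of Proposition \ref{p:minimax}]
\textbf{(i)} \emph{The first equality.} Fix a mechanism. If $Y\ge X$ then
$s(Y)\ge\us(X)$. Conversely, let $u^1=\zero,u^2,\dots$ enumerate the rational
points of $\R^k_+$. By upper semicontinuity, $\us(x)=\inf_ls(x+u^l)$. Shifting
each $x$ by the first $u^l$ with $s(x+u^l)<\us(x)+\varepsilon$ shows that
\[
\inf_{Y\succeq X}R(\mu;Y)=\E[\us(X)].
\]
When $X$ is bounded the infimum may be restricted to bounded $Y$: shift by the
best of $u^1,\dots,u^l$, let $l\to\infty$, and use dominated convergence.

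\medskip\noindent\textbf{(ii)} \emph{Bounded $X$.} The set $\mathcal B$ is
convex. Since its members are uniformly Lipschitz and vanish at $\zero$, it is
compact and metrizable under pointwise convergence. The set of distributions of
bounded $Y\succeq X$ is convex. The revenue is affine in the distribution of
$Y$, affine in $b$ by (\ref{eq:pay}), and upper semicontinuous in $b$ by (F2)
and Fatou's lemma. The minimax theorem of Fan (1953) applies to any real
function on a product of two convex sets that is concave and upper
semicontinuous on the first, which is compact, and convex on the second.
Together with (i) it gives $\Rob(X)=\inf_Y\Rev(Y)$, where $Y$ ranges over the
bounded valuations with $Y\succeq X$.

\medskip\noindent\textbf{(iii)} \emph{General $X$.} Every $Y\succeq X$ has
$\Rev(Y)\ge r:=\Rob(X)$. We need to find one with $\Rev(Y)\le r$, and we may
assume that $r<\infty$. Put $X_n:=X\wedge ne$. Since $\Rob(X_n)\le r$, part
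(ii) gives $Y_n\ge X_n$ with $\Rev(Y_n)\le r+1/n$. Selling the bundle at price
$t$ shows that $\mathbb P[|Y_n|\ge t]\le(r+1)/t$, and so the pairs $(X_n,Y_n)$
are tight. Along a subsequence they converge in distribution to a pair whose
first component is distributed as $X$ and whose second component $Y$ is at
least the first. Thus $Y\succeq X$, and by Skorokhod's representation we may
assume that $Y_n\to Y$ almost surely.

We finish with the standard device of discounting prices (cf.\ Rubinstein and
Weinberg 2015). Let $(q,s)$ be any mechanism and let $0<\alpha<1$. Then
$y\mapsto(q(y/\alpha),\alpha s(y/\alpha))$ is a mechanism as well. Adding the
incentive constraints
\begin{align*}
q(y/\alpha)\cdot y-\alpha s(y/\alpha)&\ge q(x)\cdot y-\alpha s(x),\\
q(x)\cdot x-s(x)&\ge q(y/\alpha)\cdot x-s(y/\alpha)
\end{align*}
gives $s(y/\alpha)\ge s(x)-|y-x|/(1-\alpha)$. By Fatou's lemma,
\[
r\ge\liminf_n\E[\alpha s(Y_n/\alpha)]\ge\alpha\,\E[s(Y)].
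\]
Letting $\alpha\to1$ and taking the supremum over mechanisms yields
$\Rev(Y)\le r$.
\end{proof}

\section*{References}
\addcontentsline{toc}{section}{References}

\begin{list}{}{\leftmargin1.8em\itemindent-1.8em\itemsep0pt}
\item Armstrong, M. (1996), ``Multiproduct Nonlinear Pricing,''
\emph{Econometrica} 64, 51--75.

\item Babaioff, M., N. Immorlica, B. Lucier, and S. M. Weinberg (2020), ``A
Simple and Approximately Optimal Mechanism for an Additive Buyer,''
\emph{Journal of the ACM} 67; arXiv:1405.6146.

\item Ben Moshe, R., S. Hart, and N. Nisan (2022), ``Monotonic Mechanisms for
Selling Multiple Goods,'' arXiv:2210.17150.

\item Briest, P., S. Chawla, R. Kleinberg, and S. M. Weinberg (2015), ``Pricing
Lotteries,'' \emph{Journal of Economic Theory} 156, 144--174.

\item Carroll, G. (2017), ``Robustness and Separation in Multidimensional
Screening,'' \emph{Econometrica} 85, 453--488.

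\item Che, Y.-K. and W. Zhong (2021), ``Robustly Optimal Mechanisms for Selling
Multiple Goods,'' arXiv:2105.02828.

\item Ekeland, I. (1974), ``On the Variational Principle,'' \emph{Journal of
Mathematical Analysis and Applications} 47, 324--353.

\item Fan, K. (1953), ``Minimax Theorems,'' \emph{Proceedings of the National
Academy of Sciences} 39, 42--47.

\item Frongillo, R. M. and I. A. Kash (2012), ``General Truthfulness
Characterizations via Convex Analysis,'' arXiv:1211.3043.

\item Good, I. J. (1952), ``Rational Decisions,'' \emph{Journal of the Royal
Statistical Society B} 14, 107--114.

\item Hart, S. and N. Nisan (2019), ``Selling Multiple Correlated Goods:
Revenue Maximization and Menu-Size Complexity,'' \emph{Journal of Economic
Theory} 183, 991--1029.

\item Hart, S. and N. Nisan (2026a), ``Existence of Optimal Mechanisms for
Selling Multiple Goods: An Elementary Proof,'' arXiv:2601.01607.

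\item Hart, S. and N. Nisan (2026b), ``Extending Mechanisms,''
arXiv:2610.27839.

\item Hart, S. and P. J. Reny (2015), ``Maximal Revenue with Multiple Goods:
Nonmonotonicity and Other Observations,'' \emph{Theoretical Economics} 10,
893--922.

\item Immorlica, N., M. Mahdian, and V. S. Mirrokni (2008), ``Limitations of
Cross-Monotonic Cost-Sharing Schemes,'' \emph{ACM Transactions on Algorithms}
4.

\item Li, S. and B. Laekhanukit (2022), ``Polynomial Integrality Gap of Flow LP
for Directed Steiner Tree,'' \emph{SODA 2022}; arXiv:2110.13350.

\item Rubinstein, A. and S. M. Weinberg (2015), ``Simple Mechanisms for a
Subadditive Buyer and Applications to Revenue Monotonicity,'' \emph{EC 2015};
arXiv:1501.07637.

\item Topkis, D. M. (1978), ``Minimizing a Submodular Function on a Lattice,''
\emph{Operations Research} 26, 305--321.

\item Yao, A. C.-C. (2018), ``On Revenue Monotonicity in Combinatorial
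Auctions,'' \emph{SAGT 2018}.

\item Zosin, L. and S. Khuller (2002), ``On Directed Steiner Trees,''
\emph{SODA 2002}, 59--63.
\end{list}

\end{document}
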